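# Optimal Mechanisms for Utility Constraints in Differential Privacy: A Kernel-and-Decoder Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility constraint requires a private output to land, with prescribed confidence, in a preferred region that depends on the true answer. We ask for the least privacy loss at which such a constraint can be met.

For counting queries and ordered preferred intervals, we answer exactly. Every mechanism can be replaced by a monotone kernel and a public decoder, with no more privacy loss and stochastically smaller error at every count. Consequently, canonical noise is universally optimal under every $f$-DP guarantee. This extends the theorem of Ghosh, Roughgarden and Sundararajan from pure DP to $(\epsilon,\delta)$-DP and Gaussian DP. A one-pass recursion decides feasibility and constructs the decoder. For real-valued sums of sensitivity $\Delta$, universality survives with slack $\Delta/2$, which is sharp.

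For vector queries, additive noise no longer suffices. Consider $d$ statistics of sensitivity one and arbitrary preferred regions among $N$ outputs. With slack $r$, we meet the constraint at Rényi privacy loss $O(\alpha\log N\log d/r^2)$ in the small-loss regime relevant to composition. The Gaussian and exponential mechanisms give $\alpha d/r^2$ and $\alpha\log^2N/r^2$, up to logarithms. For fixed $\alpha$, our bound is optimal.

## 1. Introduction

Analysts often know what accuracy they need before they know what privacy they can afford. Jiang, Zhang, Lu, Du, Sharma and Yan [1] express this through a query $Q$, preferred regions $\mathcal S(\cdot)$ and a confidence $\rho$:

$$\Pr[\mathcal M(X)\in\mathcal S(Q(X))]\ge\rho\qquad\text{for every dataset }X. \tag{1}$$

Their privacy-boosting mechanism reweights a standard noise distribution, called the kernel, in favor of the preferred region. They then optimize the kernel's scale and the amount of reweighting.

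That search covers a small family of mechanisms and leaves two questions open. What is the minimum privacy loss over all mechanisms satisfying (1)? Must the noise depend on the data when the region does? We study these questions in three settings.

**Counting queries.** Data-dependent noise is unnecessary. Under any $f$-DP guarantee, a single additive release can be decoded to meet every ordered interval constraint that some private mechanism meets. Many analysts can therefore be served for the price of the most demanding one.

**Real-valued queries.** Exact universality is impossible for sums [4]. We show that the obstruction amounts to exactly half of one person's contribution.

**Vector queries.** Every additive release can be worse than the optimum by a factor nearly linear in the dimension. We attain the optimal worst-case rate by conditioning a kernel on the preferred region and then diffusing it.

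Our contributions are as follows.

1. We prove a rearrangement theorem for counting queries (Theorem 1) and deduce universal optimality under every $f$-DP guarantee (Theorem 2).
2. We characterize the feasible utility constraints exactly (Theorem 3). This solves the absolute-error and relative-error problems of [1] for counts.
3. We determine the sharp price of universality for real-valued sums (Theorem 4).
4. We prove matching upper and lower bounds for arbitrary constraints on vector queries, under Rényi DP in the small-loss regime (Theorems 5 and 6). This mechanism is not computationally efficient.

All proofs are in the appendices.

### 1.1. Related works

Ghosh, Roughgarden and Sundararajan [2] proved that geometric noise followed by remapping is optimal for every Bayesian consumer of a count under pure DP. Further pure-DP results cover minimax consumers [3], continuous metric privacy [10] and supermodular payoffs [11]. Brenner and Nissim [4] ruled out exact universality for sums. Under approximate DP, mechanisms have been optimized for one objective at a time [12], [13], [14].

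The closest work is that of Awan and Vadhan [6]. Building on [7], they constructed canonical noise for each symmetric $f$ and obtained optimal one-sided tests from it. Awan and Ramasethu [8] proved optimality of canonical noise among additive integer noises of sensitivity one. Our competitors are arbitrary mechanisms, and our regions may depend on the data.

The quantile-crossing idea behind Theorem 1 is due to Lehmann [9], who used it to compare experiments with monotone likelihood ratios. A single crossing also underlies the tests of [6]. We add that any mechanism can be compared in this way with a kernel built from its own privacy curves. The recursion of Theorem 3 resembles the push construction of confidence intervals [15].

For vector queries, the general-purpose tool is the exponential mechanism [16]. Square-root savings over it are known for particular tasks, such as top-$k$ selection (see [20]) and query release [21], the latter recently under pure DP [22]. Theorem 5 needs no structure on the task and no bound on the data universe. Its proof combines Ball's Markov type [17], the estimate of Naor, Peres, Schramm and Sheffield [18], and the standard entropy dissipation identity. A similar $\sqrt{\log N}$ rate appears for random partitions of $L_p$ [23]. Our first lower bound is a correlation argument in the style of [20].

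## 2. Preliminaries of Differential Privacy

Logarithms are natural, and $c,C$ denote positive absolute constants. A *test* is a measurable function with values in $[0,1]$.

**Definition 1 (Privacy curve [5]).** The curve of a pair of distributions $(P,P')$ is

$$\phi_{P,P'}(p)=\inf\{\mathbb E_{P'}\psi:\ \psi\text{ a test},\ \mathbb E_P\psi\ge p\},\qquad p\in[0,1].$$

It is convex, continuous and nondecreasing, with $0\le\phi(p)\le p$. We call any such function a *curve*. A mechanism is *$\phi$-DP* if the curve of $(\mathcal M(X),\mathcal M(X'))$ is at least $\phi$ for all neighbors $X,X'$.

This is $f$-DP with $f(x)=\phi(1-x)$. The main examples are

$$\begin{aligned}(\epsilon,\delta)\text{-DP}:&\quad\phi(p)=\max\{0,\ e^{-\epsilon}(p-\delta),\ 1-\delta-e^{\epsilon}(1-p)\},\\ \mu\text{-Gaussian DP}:&\quad\phi(p)=\Phi(\Phi^{-1}(p)-\mu).\end{aligned}$$

A curve is *symmetric* if $b\ge\phi(a)$ is equivalent to $1-a\ge\phi(1-b)$. In that case it suffices to check one order of each neighboring pair, as one sees by replacing $\psi$ with $1-\psi$. Every $f$-DP guarantee is equivalent to one with a symmetric curve [5].

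By Blackwell's theorem (see [5]), two pairs with the same curve are post-processings of each other. They therefore have the same privacy loss distribution (PLD).

**Definition 2 (Rényi DP [19]).** A mechanism is $(\alpha,\epsilon)$-RDP if

$$D_\alpha(P\|P')=\frac1{\alpha-1}\log\mathbb E_{P'}(dP/dP')^\alpha\le\epsilon$$

for all neighboring output laws. These losses add under adaptive composition. Moreover, $(\alpha,\epsilon)$-RDP implies $(\epsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-DP.

We write $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. The function $h^2$ is jointly convex and is at most $D_\alpha$ for $\alpha>1$. Total variation distance is at most $h$.

**Definition 3 (Slack).** Let $\mathcal S^r(q)$ be the union of the regions $\mathcal S(q')$ over all $q'$ within distance $r$ of $q$. A mechanism meets a constraint *with slack $r$* if (1) holds with $\mathcal S^r$ in place of $\mathcal S$.

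## 3. Kernel-and-Decoder Framework

A *count* is a query with values in $\{0,\dots,n\}$ and sensitivity one, for which there are datasets $X_0,\dots,X_n$ with $Q(X_i)=i$ and $X_{i-1}$ neighboring $X_i$. We fix such a sequence. Competing mechanisms may use the whole dataset. A *decoder* is a data-independent post-processing.

### 3.1. Ladder Kernels

**Definition 4.** A *ladder* for curves $\phi_1,\dots,\phi_n$ is a sequence of continuous distribution functions $F_0,\dots,F_n$ on $\mathbb R$ satisfying

$$F_i(z)=\phi_i(F_{i-1}(z))\qquad\text{whenever }F_{i-1}(z)<1. \tag{2}$$

When the count is $i$, the ladder kernel releases $Z_i\sim F_i$.

**Proposition 1.** *Every sequence of curves has a ladder. In every ladder, the curve of $(F_{i-1},F_i)$ is exactly $\phi_i$.*

When all $\phi_i$ equal a nontrivial symmetric $\phi$, adding the canonical noise of [6] gives a ladder. For $\mu$-Gaussian DP this is $Z_i=i+\mathcal N(0,\mu^{-2})$. For $(\epsilon,\delta)$-DP it is the Tulap mechanism of [7].

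**Theorem 1 (Rearrangement).** *Let $\mathcal M$ be a real-valued mechanism such that the curve of $(\mathcal M(X_{i-1}),\mathcal M(X_i))$ is at least $\phi_i$ for each $i$. Fix a ladder for these curves and targets $c_0\le\dots\le c_n$.*

*There is a nondecreasing decoder $g$ such that, for every $i$, the variables $Z_i$ and $\mathcal M(X_i)$ can be coupled so that*

$$g(Z_i)\ \text{ lies between }\ c_i\ \text{ and }\ \mathcal M(X_i)\quad\text{almost surely.}$$

The decoder is explicit. Let $t_i(z)$ be the $F_i(z)$-quantile of $\mathcal M(X_i)$. Privacy forces $t_i(z)$ to be nonincreasing in $i$, while the targets are nondecreasing. The decoder returns a point where the two sequences cross:

$$g(z)=\min\Big\{c_n,\ \min_{0\le i\le n}\max\{c_i,t_i(z)\}\Big\}. \tag{3}$$

### 3.2. Privacy Analysis and Universal Optimality

Call a loss $\ell(i,y)$ *ordered* if, for some targets $c_0\le\dots\le c_n$, it is nonincreasing in $y$ for $y\le c_i$ and nondecreasing for $y\ge c_i$. Absolute error, relative error and asymmetric penalties are ordered. So is the indicator of missing an interval that contains $i$.

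**Theorem 2 (Universal optimality).** *Let $\phi$ be symmetric. A ladder kernel for $\phi,\dots,\phi$ is $\phi$-DP. For every real-valued $\phi$-DP mechanism $\mathcal M$ and every ordered loss, there is a decoder $g$ with*

$$\mathbb E\,\ell(i,g(Z_i))\le\mathbb E\,\ell(i,\mathcal M(X_i))\qquad\text{for all }i.$$

*One decoder works for all losses with the same targets.*

The comparison holds at each count, so it implies both Bayesian and minimax optimality among mechanisms that depend on the count. Minimax optimality also holds against mechanisms that use the whole dataset. In particular, the ordinary Gaussian mechanism is exactly universally optimal for counts under Gaussian DP.

The theorem covers every privacy definition of its kind for which universality is possible. To state this, let $\mathcal P$ be a nonempty set of curves such that $\phi'\ge\phi\in\mathcal P$ implies $\phi'\in\mathcal P$. Call a mechanism on $\{0,\dots,n\}$, with $n\ge1$, *$\mathcal P$-private* if all its consecutive curves lie in $\mathcal P$.

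**Proposition 2.** *Some $\mathcal P$-private kernel can match every $\mathcal P$-private mechanism for every ordered loss, as in Theorem 2, if and only if $\mathcal P$ has a least element.*

### 3.3. Privacy Accounting for Sequential Composition

We may also apply Theorem 1 with $\phi_i$ equal to the actual curves of $\mathcal M$. By Proposition 1, the resulting kernel has the same PLD as $\mathcal M$ on each pair $(X_{i-1},X_i)$, in both directions.

The replacement therefore increases no Rényi divergence, and it increases no composed loss computed from the PLDs. Under RDP or composition accounting, it suffices to optimize over ladder kernels and monotone decoders. The best curves may then depend on the constraint and on $i$.

### 3.4. Optimal Parameters

An *ordered constraint* assigns to each answer $i$ a compact interval $\mathcal S(i)=[a_i,b_i]$ and a confidence $\rho_i$. Write $j\prec i$ when $b_j<a_i$. We require only that $j\prec i$ implies $j<i$. This holds, for instance, whenever $i\in\mathcal S(i)$ for all $i$.

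Let $\phi^{k}$ denote the $k$-fold iterate of $\phi$.

**Algorithm 1 (Feasibility and optimal decoder).**

*Input:* a symmetric curve $\phi$, a ladder for it, and an ordered constraint.

1. For $i=0,\dots,n$, compute
$$v_i=\rho_i+\max_{j\prec i}\phi^{\,i-j}(v_j), \tag{4}$$
where an empty maximum is zero. If $v_i>1$, stop and report *infeasible*.
2. Return the decoder $g(z)=\min\{b_j:F_j(z)<v_j\}$, with $g(z)=\max_jb_j$ if this set is empty.

**Theorem 3 (Exact frontier).** *Some $\phi$-DP mechanism for the count meets the constraint if and only if Algorithm 1 does not report infeasibility. In that case the ladder kernel, followed by the returned decoder, meets it.*

The algorithm makes $O(n^2)$ evaluations of $\phi$. Bisection then finds the least $\epsilon$ for a given $\delta$, or the least $\mu$.

Unwinding (4) gives a certificate for every infeasible instance. It is a chain $i_0\prec i_1\prec\cdots$ along which the numbers

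$$u_0=\rho_{i_0},\qquad u_{l+1}=\rho_{i_{l+1}}+\phi^{\,i_{l+1}-i_l}(u_l) \tag{5}$$

eventually exceed one.

### 3.5. Real-Valued Queries

Let $Q$ be the sum of $n\ge2$ records in $[0,\Delta]$, with neighbors differing in one record. Ordered constraints on $[0,n\Delta]$ are defined as above.

Call a $\phi$-DP kernel *universal with slack $r$* if the following holds. Whenever some $\phi$-DP mechanism meets an ordered constraint of constant confidence, some possibly randomized decoding of the kernel meets it with slack $r$.

**Theorem 4.** *For every symmetric $\phi$, the ladder kernel applied to $\lfloor Q/\Delta+\frac12\rfloor$ is $\phi$-DP and universal with slack $\Delta/2$. For $\epsilon$-DP and $\mu$-Gaussian DP, with any $\epsilon,\mu>0$, no kernel is universal with smaller slack.*

## 4. Case Study: Optimal Mechanisms for Different Preferred Regions

We apply Theorem 3 to the three scalar cases of [1], with constant confidence $\rho$.

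### 4.1. Relative error

Let $\mathcal S(i)=\{y:|y-i|\le\theta i+\tau\}$, where $0\le\theta<1$ and $\tau\ge0$.

**Proposition 3.** *This constraint is feasible if and only if (5) stays at most one along the single chain*

$$i_0=0,\qquad i_{l+1}=i_l+\Big\lfloor\frac{2(\theta i_l+\tau)}{1-\theta}\Big\rfloor+1,$$

*continued while $i_l\le n$.*

For example, take $\theta=\frac12$, $\tau=10$, $\rho=0.95$ and $n\ge41$, under Gaussian DP. The chain begins $0,41,164$.

- At $\mu=0.080$ we get $u_1\approx1.001$, so the constraint is infeasible.
- At $\mu=0.081$ we get $u_1\approx0.997$, and later terms are smaller, so it is feasible.

The optimum over all mechanisms lies between these values. Undecoded Gaussian noise needs $\mu\approx0.196$.

### 4.2. Fixed preferred region

If all regions coincide, the relation $\prec$ is empty and the optimal privacy loss is zero. The constraint becomes meaningful when paired with an accuracy objective. Theorem 2 then applies to any ordered loss.

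### 4.3. Absolute error

**Proposition 4.** *Let $\mathcal S(i)=[i-\tau,i+\tau]$ and $w=\lfloor2\tau\rfloor+1$. The constraint is feasible for every $n$ if and only if*

$$\rho\le\max_{p\in[0,1]}\big(p-\phi^{w}(p)\big).$$

*For $\mu$-Gaussian DP, the right side is $2\Phi(w\mu/2)-1$.*

This agrees with the anti-concentration bound for additive noise in [8].

**Remark 1.** Under $(\epsilon,\delta)$-DP we have $p-\phi(p)\le\epsilon+\delta$, so Proposition 4 forces $\rho\le w(\epsilon+\delta)$. The privacy profile in [1, Proposition 1] conflicts with this bound.

For absolute error, that profile gives $\delta\le2W_1+\delta_Z(\epsilon)$. Here $\delta_Z$ is the kernel's profile and $W_1$ is the kernel's mass on an interval of fixed length. Both vanish as the variance of a Gaussian kernel grows, while reweighting holds $\rho$ fixed. One cause is that $W_1$ is computed before reweighting. We therefore do not use the numerical results of [1] as a benchmark.

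## 5. Vector Queries

Let $Q$ take values in $\mathbb R^d$, with $\|Q(X)-Q(X')\|_\infty\le\Delta$ for neighbors. Slack is measured in $\ell_\infty$. The query need not be linear.

Let $\mathcal Y$ be finite, and let $\mathcal S(q)\subseteq\mathcal Y$ be arbitrary for $q\in\mathbb R^d$. Suppose that a public distribution $\kappa$ satisfies

$$\kappa(\mathcal S(q))\ge e^{-H}\quad\text{for all }q,\qquad H\ge1. \tag{6}$$

If the regions are nonempty, the uniform distribution gives $H=\max\{1,\log|\mathcal Y|\}$.

### 5.1. A Square-Root Law

**Theorem 5.** *Let $\alpha\ge2$, $0<\rho<1$ and $\Lambda=\log\frac{2d}{1-\rho}$. For every $r\ge8\alpha\Lambda\sqrt d\,\Delta$, some mechanism meets the constraint with confidence $\rho$ and slack $r$, and is $(\alpha,\epsilon)$-RDP with*

$$\epsilon\le C\,\alpha\,H\log(2d)\,\frac{\Delta^2}{r^2}.$$

At a given privacy loss, the slack thus grows as $\sqrt H$. For the exponential mechanism it grows as $H$.

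**Corollary 1.** *Let $\epsilon\le1$ and $\delta\le\frac12$. Any $T$ adaptively chosen queries and constraints of this form can each be met with confidence $\rho$, under $(\epsilon,\delta)$-DP in total, with slack*

$$r=\frac{C\Delta}{\epsilon}\Big(\sqrt{TH\log(2d)\log(1/\delta)}+\Lambda\sqrt d\,\log(1/\delta)\Big).$$

As an example, suppose we must output $T$ minimum-cost perfect matchings on $k$ vertices, where one person can change every edge cost in every instance by one. Then $d\le k^2$ and $H\le k\log k$, and slack $r$ gives excess cost at most $kr$.

Corollary 1 gives excess cost $\tilde O((k^{3/2}\sqrt T+k^2)/\epsilon)$ per matching. The standard Gaussian and exponential bounds are both $\tilde O(k^2\sqrt T/\epsilon)$. Up to logarithms, $k$ matchings can be released with the accuracy those bounds give for one.

### 5.2. Optimality

Split $d=km$ coordinates into $k$ blocks of size $m\ge16$. An output selects one coordinate from each block, and it is preferred if each selected coordinate is maximal in its block. Thus $H=k\log m$. The datasets are the points of $\mathbb Z^d$, with $Q(x)=x$ and neighbors at $\ell_\infty$-distance one.

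**Theorem 6.** *Suppose a mechanism meets this constraint with confidence $0.9$ and slack $r\ge\log m$. Let $\alpha>1$.*

1. *If it is $(\alpha,\epsilon)$-RDP, then $\epsilon\ge c\min\{1,\ H\log m/r^2\}$.*
2. *If it decodes an $(\alpha,\epsilon)$-RDP release $x+Z$, with $Z$ independent of $x$, then $\epsilon\ge c\min\{1,\ d/r^2\}$.*

For $k\le m$ and fixed $\alpha$, the first bound matches Theorem 5. The second shows that private additive releases lose a factor of order $d/(H\log d)$.

## 6. Discussions

### 6.1. Histograms

Consider a histogram under addition or removal of one record, with a separate ordered constraint on each cell. Independent ladder kernels are exactly optimal. Only one cell changes between neighbors, which gives privacy. Restricting a competitor to datasets that vary in one cell gives the necessary conditions of Theorem 3.

### 6.2. Limitations

For real-valued sums, Theorem 4 locates the frontier only up to slack $\Delta/2$. Under RDP, Section 3.3 reduces the scalar problem to a choice of curves but does not give the best curves in closed form.

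Theorem 5 is an existence result. Its lower limit on $r$ is used only to control the tail of the privacy loss, and the underlying Hellinger bound holds for every $r$. We do not know whether the $\sqrt d$ term in Corollary 1 can be removed. In particular, we do not prove a square-root law for a single $(\epsilon,\delta)$-DP release.

## 7. Conclusions

For counts with ordered preferred intervals, the least privacy loss under any $f$-DP family is given by an explicit recursion. It is attained by data-independent noise and a public decoder, and the same release is optimal for every ordered loss. Real-valued sums cost an additional half-step of slack. For vector queries, additive releases can be far from optimal. In the small-loss regime, the optimal worst-case slack grows as the square root of the number of output bits.

## Appendix A. Proof of Proposition 1

**Existence.** Extend $\phi_i$ to $[0,\infty)$ by $\phi_i(p)=\phi_i(1)+p-1$ for $p>1$. Define

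$$G_0(z)=\max\{z,0\},\qquad G_i=\phi_i\circ G_{i-1},\qquad F_i=\min\{G_i,1\}.$$

Each $G_i$ is continuous and nondecreasing, vanishes for $z\le0$, and tends to infinity. Hence the $F_i$ are continuous distribution functions, and they satisfy (2).

**The curve.** In any ladder, $U=F_{i-1}(Z_{i-1})$ is uniform on $[0,1]$. The half-line $\{F_{i-1}<1\}$ has full $F_{i-1}$-measure. A continuous convex function on $[0,1]$ is absolutely continuous. So by (2), on this half-line $F_i$ has density $\phi_i'(F_{i-1}(z))$ with respect to $F_{i-1}$.

Let $\psi$ be a test with $\mathbb E\psi(Z_{i-1})\ge p$. Since $\phi_i'$ is nonnegative and nondecreasing,

$$\mathbb E\psi(Z_i)\ge\mathbb E[\psi(Z_{i-1})\phi_i'(U)]\ge\int_0^p\phi_i'(u)\,du=\phi_i(p).$$

The test $\mathbf 1\{F_{i-1}<p\}$ gives equality. ∎

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 2

**Theorem 1.** Let $L_i(t)=\Pr[\mathcal M(X_i)\le t]$. The hypothesis gives

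$$L_i(t)\ge\phi_i(L_{i-1}(t)). \tag{7}$$

Define $t_i(z)=\inf\{t\in\mathbb R:L_i(t)\ge F_i(z)\}$ when $F_i(z)<1$, allowing the value $-\infty$. Set $t_i(z)=+\infty$ when $F_i(z)=1$. Each $t_i$ is nondecreasing. Since $F_i(Z_i)$ is uniform, $t_i(Z_i)$ has the law of $\mathcal M(X_i)$. This is our coupling.

We claim that $t_i(z)\le t_{i-1}(z)$. This is immediate if $F_{i-1}(z)=1$. Otherwise $F_i(z)=\phi_i(F_{i-1}(z))<1$. By (7), every $t$ with $L_{i-1}(t)\ge F_{i-1}(z)$ also satisfies $L_i(t)\ge F_i(z)$. The claim follows.

The decoder (3) is nondecreasing and takes values in $[c_0,c_n]$. Fix $i$. By definition, $g(z)\le\max\{c_i,t_i(z)\}$.

For the other direction, consider the terms of the minimum in (3). The term $c_n$ and all terms with index $j\ge i$ are at least $c_i$. All terms with $j\le i$ are at least $t_j(z)\ge t_i(z)$. Therefore

$$\min\{c_i,t_i(z)\}\le g(z)\le\max\{c_i,t_i(z)\}.\qquad∎$$

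**Theorem 2.** Neighboring datasets have equal or consecutive counts, so Proposition 1 and symmetry give $\phi$-DP. Moving an output toward $c_i$ cannot increase an ordered loss. Apply Theorem 1 and take expectations. ∎

**Proposition 2.** If $\mathcal P$ has a least element, use its ladder and Theorem 1.

Conversely, let $\phi^*\in\mathcal P$ be the curve between counts $0$ and $1$ of a universal kernel. Fix $\phi\in\mathcal P$ and $p\in[0,1]$. Consider the binary mechanism that outputs $0$ with probability $p$ at count $0$, and with probability $\phi(p)$ at every other count. Otherwise it outputs $1$.

Its first pair is a post-processing of a ladder pair for $\phi$, and its other pairs consist of identical laws. It is therefore $\mathcal P$-private.

Use the loss $\mathbf 1\{y\ne c_i\}$ with targets $0,1,\dots,1$. For a decoder matching this mechanism, the probability of output $0$ is at least $p$ at count $0$ and at most $\phi(p)$ at count $1$. Hence $\phi^*(p)\le\phi(p)$. ∎

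## Appendix C. Proof of Theorem 3 and the Case Studies

**Necessity.** Suppose $\mathcal M$ is $\phi$-DP and meets the constraint. We prove by induction that $\Pr[\mathcal M(X_i)\le b_i]\ge v_i$, which also gives $v_i\le1$.

If $j\prec i$, iterating (7) gives

$$\Pr[\mathcal M(X_i)<a_i]\ge\Pr[\mathcal M(X_i)\le b_j]\ge\phi^{\,i-j}(v_j).$$

Maximize over $j$, and add the probability of $[a_i,b_i]$, which is at least $\rho_i$.

**Sufficiency.** Suppose all $v_i\le1$, and fix $i$. The event

$$v_i-\rho_i<F_i(Z_i)<v_i$$

has probability $\rho_i$. Let $z$ be a value of $Z_i$ in this event. Then index $i$ takes part in the minimum defining $g$, so $g(z)\le b_i$.

If some $j\prec i$ also took part, we would have $F_j(z)<v_j\le1$. Iterating (2) would give

$$F_i(z)=\phi^{\,i-j}(F_j(z))\le\phi^{\,i-j}(v_j)\le v_i-\rho_i,$$

a contradiction. Thus $g(z)=b_j$ for some $j$ with $b_j\ge a_i$, and $g(z)\in\mathcal S(i)$. ∎

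**Proposition 3.** Here $j\prec i$ exactly when $i-j\ge w(j)$, where

$$w(j)=\Big\lfloor\frac{2(\theta j+\tau)}{1-\theta}\Big\rfloor+1.$$

The function $w$ is nondecreasing. By induction, any chain $(j_l)$ has $j_l\ge i_l$ and $j_{l+1}-j_l\ge w(i_l)$. Also, $\phi^k(p)$ is nonincreasing in $k$ and nondecreasing in $p$. The stated chain is therefore at least as long as any other, and it has the largest values in (5). ∎

**Proposition 4.** By Proposition 3 with $\theta=0$, we need the sequence $u_0=\rho$, $u_{l+1}=\rho+\phi^w(u_l)$ to stay at most one.

If $\rho+\phi^w(p)\le p$ for some $p\in[0,1]$, then $u_l\le p$ for all $l$. Conversely, the sequence is nondecreasing. If it stays at most one, its limit $p$ satisfies $p=\rho+\phi^w(p)$. ∎

## Appendix D. Proof of Theorem 4

Scale so that $\Delta=1$.

**Upper bound.** The query $\bar Q=\lfloor Q+\frac12\rfloor$ has sensitivity one, so the kernel is $\phi$-DP. Restrict a mechanism meeting the constraint to datasets with records in $\{0,1\}$. By Theorem 3, some decoding of the ladder lands in $\mathcal S(\bar Q)$ with the required confidence. Finally, $|\bar Q-Q|\le\frac12$.

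**Lower bound.** Put $p=e^\epsilon/(1+e^\epsilon)$ for pure DP, and $p=\Phi(\mu/2)$ for Gaussian DP. In both cases $p>\frac12$ and $\phi(p)=1-p$. Moreover, $\phi$ is strictly increasing, and $(p,1-p)$ is an extreme point of

$$E=\{(a,b)\in[0,1]^2:b\ge\phi(a)\}.$$

Suppose a kernel is universal with slack $r<\frac12$. For $q\in[0,2]$, let $K_q$ be its law on the dataset $(q,0,0,\dots)$ if $q\le1$, and on $(q-1,1,0,\dots)$ if $q>1$. For $q\in[0,1]$, the laws $K_q$ and $K_{q+1}$ come from neighbors. All the $K_q$ are mutually absolutely continuous.

For $s\in[\frac12,\frac32]$, consider the constraint of confidence $p$ with $\mathcal S(q)=\{0\}$ for $q<s$ and $\mathcal S(q)=\{1\}$ otherwise. Binary randomized response meets it and is $\phi$-DP. Universality therefore gives a test $\psi_s$, the probability of decoding to $0$, with

$$\mathbb E_{K_q}\psi_s\ge p\ \ (q<s-r),\qquad\mathbb E_{K_q}\psi_s\le1-p\ \ (q>s+r).$$

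Let $|s'-s|<\frac12-r$. Privacy and strict monotonicity of $\phi$ force both $\psi_s$ and $\psi_{s'}$ to have means exactly $(p,1-p)$ under $(K_{s-1/2},K_{s+1/2})$. Their average $\psi$ has the same means.

Suppose $\eta\le\psi\le1-\eta$ on a non-null set $B$, for some $\eta>0$. Then the tests $\psi\pm\eta\mathbf 1_B$ give two distinct points of $E$ with midpoint $(p,1-p)$, which is impossible. Hence $\psi\in\{0,1\}$ almost everywhere, and so $\psi_s=\psi_{s'}$ almost everywhere.

Finitely many such steps give $\psi_{1/2}=\psi_{3/2}$ almost everywhere. Under $K_1$, these tests have means $1-p$ and $p$. This is a contradiction. ∎

## Appendix E. Proof of Theorem 5

A metric space $(\mathcal Z,\mathsf d)$ has *Markov type 2 with constant $A\ge1$* if

$$\mathbb E\,\mathsf d(f(\xi_t),f(\xi_0))^2\le A^2t\,\mathbb E\,\mathsf d(f(\xi_1),f(\xi_0))^2$$

for every finite stationary reversible Markov chain $(\xi_t)$, every map $f$ from its states to $\mathcal Z$, and every integer $t\ge1$.

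For $2<p<\infty$, the space $L_p$ has this property with $A=4\sqrt{p-1}$ [18]. With $p=3+\log d$ we have $\|\cdot\|_\infty\le\|\cdot\|_p\le e\|\cdot\|_\infty$ on $\mathbb R^d$. Thus $\ell_\infty^d$ has $A^2\le C\log(2d)$.

**Lemma 1.** *Let $\mathcal Z$ have Markov type 2 with constant $A$, and let regions indexed by $\mathcal Z$ satisfy (6). For every $r>0$ there are distributions $P_x$ supported on $\mathcal S^r(x)$ such that*

$$h(P_x,P_{x'})\le6A\sqrt H\;\mathsf d(x,x')/r\qquad\text{for all }x,x'\in\mathcal Z.$$

*Proof.* Put $a=r/2$, $t_*=a^2/(4A^2)$ and $B=H/(2t_*)$.

*Step 1: diffusion.* Fix a finite set $D\subseteq\mathcal Z$ with at least two points. Let $\pi$ be a positive probability distribution on $D$. Let $\nu$ be a positive symmetric probability distribution on ordered pairs of distinct points of $D$.

Run the stationary continuous-time chain $(\xi_t)$ with jump rates

$$\frac{\nu(x,x')}{\pi(x)\,\mathsf d(x,x')^2}.$$

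It is reversible with respect to $\pi$. Denote its generator by $\mathcal G$. For large $N$, the matrix $I+(t/N)\mathcal G$ is a reversible transition matrix with mean squared step length $t/N$. Applying Markov type and letting $N\to\infty$ gives

$$\mathbb E\,\mathsf d(\xi_t,\xi_0)^2\le A^2t.$$

Define $P^t_x=\mathbb E[\kappa(\cdot\mid\mathcal S(\xi_t))\mid\xi_0=x]$. For $t\le t_*$, Markov's inequality gives

$$\sum_x\pi(x)\,P_x^t(\mathcal Y\setminus\mathcal S^a(x))\le\tfrac14. \tag{8}$$

Let $\Psi(t)=\sum_x\pi(x)\,\mathrm{KL}(P^t_x\|\kappa)$. This function is continuous and nonnegative, and $\Psi(0)\le H$ by (6). For each $y$, the numbers $P^t_x(y)$ with $t>0$ are either all zero or all positive. So $\Psi$ is differentiable for $t>0$.

By reversibility and the inequality $(u-v)\log(u/v)\ge4(\sqrt u-\sqrt v)^2$,

$$-\Psi'(t)=\frac12\sum_{x\ne x'}\frac{\nu(x,x')}{\mathsf d(x,x')^2}\sum_y\big(P^t_x(y)-P^t_{x'}(y)\big)\log\frac{P^t_x(y)}{P^t_{x'}(y)}\ \ge\ 2\,\mathbb E_\nu\frac{h(P^t_x,P^t_{x'})^2}{\mathsf d(x,x')^2}.$$

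The mean value theorem now gives $t\in(0,t_*)$ with

$$\mathbb E_\nu\frac{h(P^t_x,P^t_{x'})^2}{\mathsf d(x,x')^2}\le B. \tag{9}$$

*Step 2: minimax.* On the compact convex set of families $(P_x)_{x\in D}$, consider the continuous convex functions

$$4P_x(\mathcal Y\setminus\mathcal S^a(x))\qquad\text{and}\qquad\frac{h(P_x,P_{x'})^2}{B\,\mathsf d(x,x')^2}.$$

By (8) and (9), every convex combination with positive weights has minimum at most one. By continuity, the same holds for all weights. The minimax theorem gives one family for which every function is at most one.

These conditions are closed in the compact product of simplices indexed by $\mathcal Z$. Hence there is a family $(\bar P_x)_{x\in\mathcal Z}$ with

$$\bar P_x(\mathcal S^a(x))\ge\tfrac34,\qquad h(\bar P_x,\bar P_{x'})\le\sqrt B\,\mathsf d(x,x').$$

*Step 3: cutoff.* Let $V_y=\{x:y\in\mathcal S(x)\}$, and put

$$\chi_y(x)=\min\{1,\ (2-\mathsf d(x,V_y)/a)_+\},$$

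with $\chi_y=0$ if $V_y$ is empty. This function is $1/a$-Lipschitz. It equals one if $y\in\mathcal S^a(x)$, and it vanishes if $y\notin\mathcal S^r(x)$.

The vectors $w_x=\big(\chi_y(x)\sqrt{\bar P_x(y)}\big)_y$ therefore satisfy

$$\|w_x\|_2\ge\sqrt3/2,\qquad\|w_x-w_{x'}\|_2\le(\sqrt B+1/a)\,\mathsf d(x,x').$$

Set $P_x(y)=w_x(y)^2/\|w_x\|_2^2$. Projection onto a Euclidean ball is $1$-Lipschitz, so normalization costs a factor of at most $2/\sqrt3$. The resulting Lipschitz constant is

$$\frac4{\sqrt3}\cdot\frac{A\sqrt{2H}+1}{r}\le\frac{6A\sqrt H}r.\qquad∎$$

**Lemma 2.** *Let $(P,P')$ be a post-processing of $(\mathcal N(\mu,1),\mathcal N(0,1))$. If $\alpha\ge2$ and $\alpha\mu\le b\le1$, with $\mu\ge0$ and $b>0$, then*

$$D_\alpha(P\|P')\le18\alpha\,h(P,P')^2+\frac{2e^{1-1/(2b^2)}}{\alpha-1}.$$

*Proof.* For all $x\ge0$,

$$x^\alpha-1-\alpha(x-1)\le18\alpha(\alpha-1)(\sqrt x-1)^2+2(x^\alpha-e)_+. \tag{10}$$

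Indeed, if $x^\alpha\ge2e$, the left side is at most $x^\alpha\le2(x^\alpha-e)$. Otherwise, Taylor's theorem bounds it by $e\alpha(\alpha-1)(x-1)^2$, and $e(\sqrt x+1)^2\le e((2e)^{1/4}+1)^2<18$.

Apply (10) to $R=dP/dP'$ and take expectations under $P'$. The left side becomes $\mathbb ER^\alpha-1\ge(\alpha-1)D_\alpha(P\|P')$.

The ratio $R$ is a conditional expectation of $e^{\mu G-\mu^2/2}$, where $G$ is standard normal. By Jensen's inequality and $b\le1$,

$$\mathbb E(R^\alpha-e)_+\le\mathbb E\big[e^{bG}\mathbf 1\{bG>1\}\big]\le e\,\mathbb E\,e^{(bG-1)/b^2}=e^{1-1/(2b^2)}.\qquad∎$$

**Proof of Theorem 5.** Apply Lemma 1 to $\ell_\infty^d$ with slack $r/2$, and put $s=r/\sqrt{8\Lambda}$. The mechanism draws $G\sim\mathcal N(0,I_d)$ and releases only a sample from $P_{Q(X)+sG}$.

*Utility.* We have $\Pr[s\|G\|_\infty>r/2]\le2de^{-\Lambda}=1-\rho$. Outside this event, the output lies in $\mathcal S^r(Q(X))$.

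*Privacy.* Fix neighboring datasets. By Lemma 1 and convexity, their output laws satisfy

$$h^2\le144A^2H\Delta^2/r^2.$$

They are also a post-processing of a Gaussian pair with $\mu\le\sqrt d\,\Delta/s$. Put $b=\alpha\sqrt d\,\Delta/s$. The assumption on $r$ gives

$$b^2=\frac{8\alpha^2d\Lambda\Delta^2}{r^2}\le\frac1{8\Lambda}<1.$$

The quantity $e^{-1/(4b^2)}$ is therefore at most both $4b^2$ and $e^{-2\Lambda}$. Using $de^{-\Lambda}\le\frac12$ and $\Lambda e^{-\Lambda}\le1/e$, we obtain

$$2e^{1-1/(2b^2)}\le8e\,b^2e^{-2\Lambda}\le32\alpha^2\Delta^2/r^2.$$

Lemma 2 now gives $D_\alpha\le\alpha(2592A^2H+64)\Delta^2/r^2$. Since $A^2\le C\log(2d)$ and $H\ge1$, the theorem follows. ∎

**Proof of Corollary 1.** Take $\alpha=1+2\log(1/\delta)/\epsilon$. The second term in the stated slack ensures the hypothesis of Theorem 5. The first makes the sum of the $T$ Rényi losses at most $\epsilon/2$. Conversion to $(\epsilon,\delta)$-DP adds $\epsilon/2$. ∎

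## Appendix F. Proof of Theorem 6

It suffices to find neighbors for which $h^2$ is at least the stated bound. View an output as a set of $k$ coordinates. If it lies in $\mathcal S^r(x)$, each selected coordinate is within $2r$ of its block maximum.

**Part 1.** Let $a=\log m/(8r)\le\frac18$. Draw the coordinates of $x$ independently, with $\Pr[x_i=j]\propto e^{-a|j|}$ on $\mathbb Z$. Then

$$\Pr[x_i>2r]\ge\tfrac12e^{-a(2r+1)}\ge\tfrac13m^{-1/4}.$$

Each block maximum exceeds $2r$ with probability at least $1-e^{-m^{3/4}/3}>0.9$. So in each block, the coordinate selected by $\mathcal M(x)$ is positive with probability at least $0.8$.

Obtain $x'$ from $x$ by an independent Metropolis step in each coordinate. Propose $\pm1$ with equal probability, accept moves toward zero always, and accept other moves with probability $e^{-a}$. The pair $(x,x')$ is exchangeable, $\|x-x'\|_\infty\le1$, and

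$$\mathbb E[x_i-x_i'\mid x]=\gamma\,\mathrm{sign}(x_i),\qquad\gamma=\tfrac12(1-e^{-a})\ge a/3.$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of $(x,x',Y)$ with $Y\sim\mathcal M(x)$ and $Y\sim\mathcal M(x')$, respectively. Put $W=\sum_{i\in Y}(x_i-x_i')$.

Under $\mathbb P$, the increments are independent given $(x,Y)$. Hence

$$\mathbb E_{\mathbb P}W\ge0.6\gamma k,\qquad\mathbb E_{\mathbb P}W^2\le k+\gamma^2k^2.$$

By exchangeability, $W$ under $\mathbb P'$ has the law of $-W$ under $\mathbb P$. Cauchy–Schwarz gives

$$(1.2\gamma k)^2\le h(\mathbb P,\mathbb P')^2\,\big(2\mathbb E_{\mathbb P}W^2+2\mathbb E_{\mathbb P'}W^2\big)\le4h(\mathbb P,\mathbb P')^2(k+\gamma^2k^2).$$

Therefore

$$\mathbb E\,h(\mathcal M(x),\mathcal M(x'))^2=h(\mathbb P,\mathbb P')^2\ge0.18\min\{1,\gamma^2k\}.$$

Finally, $\gamma^2k\ge cH\log m/r^2$.

**Part 2.** For $v\in\mathbb Z^d$, let $J(v)$ be the value of $h^2$ between the laws of $Z$ and $Z+v$. The number $1-J(u-v)/2$ is the inner product of the square-root densities of $Z+u$ and $Z+v$. Thus $1-J/2$ is positive definite on $\mathbb Z^d$. By Herglotz's theorem, there is a random $\omega\in[-\pi,\pi]^d$ with

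$$J(v)=2\,\mathbb E[1-\cos\langle\omega,v\rangle].$$

Average over $v$ with independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Since $\prod_i\cos^2(\omega_i/2)\le e^{-\|\omega\|_2^2/4}$,

$$\max_{\|v\|_\infty\le1}J(v)\ge c\,\mathbb E\min\{1,\|\omega\|_2^2\}. \tag{11}$$

Let $R=\lfloor2r\rfloor+1\le3r$. On input $Re_i$, the mechanism selects coordinate $i$ with probability at least $0.9$. On input $0$, this probability averages to $1/m$ over $i$. The average total variation distance between $Z$ and $Z+Re_i$ is therefore at least $0.8$. It follows that

$$0.64\le\frac1d\sum_iJ(Re_i)\le\mathbb E\min\Big\{4,\frac{R^2\|\omega\|_2^2}d\Big\}\le\max\Big\{4,\frac{R^2}d\Big\}\,\mathbb E\min\{1,\|\omega\|_2^2\}.$$

Combining this with (11) gives $\max_{\|v\|_\infty\le1}J(v)\ge c\min\{1,d/r^2\}$. ∎
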